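\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Mh}{{\mathcal{M}^h}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pr}{\mathrm{pr}}

\title{Geodesic Distances on the Manifold Moving Least-Squares Interpolant of a Noisy Point Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When its weight is singular at the origin, Manifold Moving Least-Squares (Manifold-MLS) produces an approximant $\Mh$ that passes through every sample of a $d$-dimensional manifold $\MM$. For clean samples, Sober, Ravier and Daubechies showed that this interpolant is nearly isometric to $\MM$. We ask what happens when the samples are noisy, so that $\Mh$ carries a spike at each of them. For a dense random sample, noise of size $\sigma$ and a singularity $t^{-a}$ with $0<a\le d$, we prove that the mean error of the geodesic distances is of exact order $\sigma+\min\{1,\lambda\}^{4d/(d+2a+2)}$, where $\lambda$ is an explicit parameter, the slope of a spike at the distance of a neighboring sample. As the sample grows, a transition occurs at $a=d-1$. Below this value the error has the smallest order that any method can achieve. Above it all distances are overestimated by a fixed percentage, however weak the noise. In particular, the classical inverse-square weight is optimal for $d\ge4$, fails on surfaces, and is critical for $d=3$.
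\end{abstract}

\section{Introduction}
A standard way to measure intrinsic distances in a point cloud is to fit a manifold to the cloud and compute shortest paths on the fit. The Manifold-MLS of Sober and Levin \cite{SL} provides such a fit from local polynomials of degree $k-1$. Sober, Ravier and Daubechies \cite{SRD} showed that, for clean samples of resolution $h$, it reproduces geodesic distances with relative error $O(h^{k-1})$. Optimal rates for clean samples were later found by Arias-Castro and Chau \cite{AC} and by Aamari, Berenfeld and Levrard \cite{ABL}, and MLS on clean random samples is studied in \cite{TAS}.

The theorem of \cite{SRD} is stated for the \emph{interpolatory} Manifold-MLS, whose weight tends to infinity at the origin. The same paper reports experiments in which the Manifold-MLS tolerates noise. It is natural to ask whether these two properties are compatible: \emph{does the Manifold-MLS that interpolates a noisy cloud still have the right geodesic distances?} Once the noise exceeds the spacing of the samples, an interpolant must be very steep next to most of them. The map from $\MM$ to $\Mh$ is then far from an isometry, and a positive answer can only come from shortest paths finding their way around the spikes.

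The closest earlier work concerns function values. Singular weights $t^{-a}$ go back to Shepard \cite{Sh} and to Lancaster and Salkauskas \cite{LS}. In regression with noise, Devroye, Gy\"orfi and Krzy\.zak \cite{DGK} proved consistency for $a=d$. For localized weights with $a<d/2$, minimax mean squared rates were obtained by Belkin, Rakhlin and Tsybakov \cite{BRT} and, for all polynomial degrees, by Chhor, Sigalla and Tsybakov \cite{CST}. Barzilai, Kornowski and Shamir \cite{BKS} found a transition at $a=d$ for the classification error of Shepard's method without a window. These losses involve no derivatives and no optimization over paths. We know of no result on the intrinsic metric of such an interpolant.

In this paper we determine the error of the geodesic distances up to constant factors. Let $\sigma$ be the size of the noise, $\delta$ the radius of the window and $h$ the typical spacing. For $a<d$, at distance $t$ from a sample and outside a tiny core, its spike has slope about $\lambda(h/t)^{a+1}$, where $\lambda=(\sigma/\delta)(h/\delta)^{d-1-a}$. Theorem \ref{thm:main} states that the mean error has order
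\[
\sigma+\min\{1,\lambda\}^{\frac{4d}{d+2a+2}} .
\]
The exponent has a simple heuristic explanation. A path that stays at distance $\tau h$ from all samples must swerve once per length $h\tau^{1-d}$, at a relative cost $\tau^{2d}$. The outskirts of the spikes, which it still crosses, cost $\lambda^2\tau^{d-2a-2}$. The two costs balance when $\tau^{d+2a+2}=\lambda^2$.

To prove the upper bound we construct such a path by the Lipschitz percolation argument of Dirr, Dondl, Grimmett, Holroyd and Scheutzow \cite{DDGHS}. The lower bound has to exclude every other path, including those that follow the level sets of the spikes. We obtain it from a Peierls-type count, which shows that no short arc of $\Mh$ that runs along $\MM$ can be too close to a straight segment.

\section{Assumptions, Definitions and the Interpolant}
Throughout, $\rho_\MM$ is the geodesic distance of $\MM$, and $B_t(p)$ is the geodesic ball of radius $t$. We fix an integer $k\ge2$, an exponent $0<a\le d$, and a smooth nonincreasing function $\Phi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

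\subsubsection*{Noisy Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^D$ is a closed, connected, $C^\infty$ submanifold of dimension $2\le d<D$. The points $p_1,\dots,p_n$ are drawn independently from a positive Lipschitz density on $\MM$.
\item We observe $r_j=p_j+\sigma\xi_j$. The $\xi_j$ are i.i.d., independent of the $p_j$, and have a bounded density supported in the unit ball of $\RR^D$. They need not be centered.
\item The spacing $h=n^{-1/d}$, the noise level $\sigma$ and the window radius $\delta$ satisfy
\begin{equation}\label{eq:scales}
\delta^k\le\sigma\le\delta^2,\qquad h\le\sigma^2 .
\end{equation}
\end{enumerate}
The last condition says that the noise dominates the approximation error, that the window is wide compared with the noise, and that the cloud is dense. It allows $n\to\infty$ with $\sigma$ and $\delta$ fixed.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\MM,k,a,\Phi$ and the two densities. We always take $\delta\le\delta_0$, where $\delta_0$ is a small constant chosen last. By \eqref{eq:scales}, $n$ is then large, $h/\sigma\le h^{1/2}$ and $h/\delta\le h^{3/4}$.

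\subsection{The Interpolatory Manifold-MLS}
We follow the two steps of \cite{SL,SRD}, with the first step performed on held-out data. A \emph{pilot cloud} is a $\delta/100$-separated set $\tilde R$ within distance $\delta^2$ of $\MM$, such that each point of $\MM$ is within $\delta/20$ of $\tilde R$. Thinning $C\delta^{-d}\log n$ additional noisy samples gives one with probability at least $1-1/n$. We regard $\tilde R$ as fixed. Let $p\in\MM$.

\medskip\noindent\textbf{Step 1 -- the local plane.} Let $(q(p),H(p))$ minimize
\[
\sum_{\tilde r\in\tilde R}\dist(\tilde r-q,H)^2\,\Phi(|\tilde r-q|/\delta)
\]
over linear $d$-planes $H$ and points $q$ with $p-q\perp H$ and $|p-q|\le\delta/4$. Let $\Pi_p$ be the orthogonal projection onto $H(p)$, and let the columns of $E_p$ be an orthonormal basis of $H(p)$.

\medskip\noindent\textbf{Step 2 -- the singular fit.} For the samples with $|r_j-p|\le2\delta$ put $x_j=x_j(p)=E_p^T(r_j-q(p))=E_p^T(r_j-p)$. Let $\pi^*:\RR^d\to\RR^D$ be the polynomial of degree at most $k-1$ that minimizes
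\[
\sum_j|\pi(x_j)-r_j|^2\,\theta(|x_j|),\qquad \theta(t)=\frac1{n\delta^d}\Big(\frac\delta t\Big)^a\Phi\Big(\frac t\delta\Big).
\]
Set $\PP(p)=\pi^*(0)$ and $\Mh=\PP(\MM)$.

\medskip
We show below that each $r_j$ has a unique nearby \emph{foot} $z_j\in\MM$ with $x_j(z_j)=0$. We also show that, with probability at least $1-1/n$, the map $\PP$ is well defined away from the feet and extends continuously by $\PP(z_j)=r_j$. We define $\rho_\Mh(r_i,r_j)$ as the infimum of the lengths of $\PP\circ\zeta$ over paths $\zeta$ in $\MM$ from $z_i$ to $z_j$. This is the distance of the pulled-back metric, and it is the intrinsic distance of the set $\Mh$ whenever $\PP$ is injective. On the exceptional event it may be defined arbitrarily.

\subsection{Main Result}
We measure the error on a random pair of samples, as the experiments of \cite{SRD} do:
\[
\Err=\EE\min\big\{1,\ |\rho_\Mh(r_1,r_2)-\rho_\MM(p_1,p_2)|\big\}.
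\]
Let $\kappa=1$ if $a<d$ and $\kappa=\log n$ if $a=d$, and put
\begin{equation}\label{eq:param}
\omega=\frac1\kappa\Big(\frac h\delta\Big)^{d-a},\qquad \lambda=\frac{\sigma\omega}h,\qquad \eta=\min\{1,\lambda\}^{\frac{4d}{d+2a+2}} .
\end{equation}
Here $\omega$ is the order of the share of the total weight held by one sample at distance $h$.

\begin{theorem}\label{thm:main}
Under the Noisy Sampling Assumptions there is $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and every pilot cloud.
\begin{enumerate}
\item $c\,(\sigma+\eta)\le\Err\le C\,(\sigma+\eta)$.
\item With probability at least $1-2/n$, for all $i,j$ simultaneously,
\[
\rho_\Mh(r_i,r_j)\ge(1+c\eta)\,\rho_\MM(p_i,p_j)-C\sigma .
\]
\item Every function $\hat\rho$ of the observations has $\EE\min\{1,|\hat\rho-\rho_\MM(p_1,p_2)|\}\ge c\sigma$, even if $\MM$ is known.
\end{enumerate}
\end{theorem}
The proof occupies Section \ref{sec:proof}, and Section \ref{sec:regimes} describes the resulting regimes.

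\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The Interpolant as a Graph over $\MM$}
The following routine property of Step 1 is proved in the Appendix.

\begin{lemma}\label{lem:frames}
The minimizer in Step 1 is unique and smooth in $p$. Moreover, $\Pi_p$ is within $C\delta$ of the projection onto $T_p\MM$, $|\nabla\Pi_p|\le C$ and $|\nabla^2\Pi_p|\le C/\delta$.
\end{lemma}

Cover $\MM$ by finitely many fixed charts. In each of them we obtain a basis $E_p$ with the same derivative bounds, by projecting a tangent frame and orthonormalizing it. The map $\PP$ does not depend on the basis. Each estimate involving $E_p$ takes place in a set of diameter at most $\delta$, to which we assign a chart in advance.

\begin{lemma}\label{lem:feet}
If $\dist(x,\MM)\le\delta$, there is a unique $z(x)\in\MM$ within $4\delta$ of $x$ such that $x-z(x)\perp H(z(x))$. It satisfies
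\[
|x-z(x)|\le2\,\dist(x,\MM),\qquad \nabla z=\Pi_{z}+O(\delta),\qquad |\nabla^2z|\le C .
\]
With $z_j=z(r_j)$ we have $|x_j(p)|=(1+O(\delta))\rho_\MM(p,z_j)$. The $z_j$ are i.i.d.\ with density between $c$ and $C$. There is $c_1>0$ such that for all $w\in\MM$, $v\in\RR^D$ and $t\le\delta$,
\begin{equation}\label{eq:smallball}
\Pr\big(z_j\in B_t(w),\ |r_j-v|\ge c_1\sigma\big)\ge c\,t^d .
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ be the tangent plane at the point of $\MM$ nearest to $x$, and parametrize $\MM$ as a graph over the ball of radius $5\delta$ in $T$. Consider the $T$-component of $\Pi_p(x-p)$ as a function of $p$. By Lemma \ref{lem:frames}, its differential is $-I+O(\delta)$, its value at the origin is $O(\delta\,\dist(x,\MM))$, and its second derivatives in $(p,x)$ are bounded. The implicit function theorem gives the deterministic claims.

For fixed $\xi$, the map $p\mapsto z(p+\sigma\xi)$ is $C^1$-close to the identity. It is therefore a diffeomorphism of $\MM$ with Jacobian $1+O(\delta)$, which gives the density bounds. The density of $r_j$ in $\RR^D$ is at most $C\sigma^{d-D}$, and the fibers of $z$ lie in affine $(D-d)$-planes. By the coarea formula,
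$\Pr(z_j\in B_t(w),\ |r_j-v|<c_1\sigma)\le Cc_1^{D-d}t^d$. A small $c_1$ now gives \eqref{eq:smallball}.
\end{proof}

\paragraph{The normal equations:} Write $u(p)=\PP(p)-p$. The fit reproduces the linear data $\Pi_p(r_j-p)=E_px_j$, so $u(p)\perp H(p)$. Let $\varphi(p,E,x)$ be the point of $\MM$ near $p$ with $E^T(\varphi-p)=x$, and let $\varphi^k$ be its Taylor polynomial of degree $k-1$ at $x=0$. Since $\varphi^k(p,E,0)=p$, the vector $u(p)$ is the constant coefficient of the fit to the residuals
\[
y_j(p)=r_j-\varphi^k(p,E_p,x_j(p)).
\]
Let $\mu_j$ be the vector of monomials $(x_j/\delta)^\alpha$, $|\alpha|<k$. The constant monomial has index $0$, and $e_0$ is the corresponding basis vector. Put $\theta_j=\theta(|x_j|)$, $Q=\mathrm{diag}(1/\kappa,1,\dots,1)$ and
\[
G=\sum_j\theta_j\mu_j\mu_j^T,\qquad f_j=\theta_jQ\mu_j\,\big(\mu_j^T\ \big|\ y_j^T/\sigma\big),\qquad S=\sum_jf_j=(A\,|\,Y),
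\]
where samples with $|r_j-p|>2\delta$ contribute zero. Then $A=QG$. The coefficient matrix $W$ of the fit solves $AW=\sigma Y$, and $u^T=e_0^TW$.

We also need a version of $S$ without the nearest samples. Fix a smooth $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $h^2\le s\le h$ put $f_{j,s}=\chi(|x_j|/s)f_j$ and $S_s=\sum_jf_{j,s}$.

\begin{lemma}\label{lem:terms}
For $i=0,1,2$ we have
\begin{equation}\label{eq:fj}
|\nabla^if_j|+|\nabla^if_{j,s}|\le C\omega\Big(\frac h{|x_j|}\Big)^a\Big(1+\frac{\kappa|x_j|}\delta\Big)|x_j|^{-i}.
\end{equation}
Furthermore, at every $p\in\MM$,
\begin{equation}\label{eq:mean}
n\,|\EE\nabla f_{j,s}(p)|\le C .
\end{equation}
\end{lemma}
\begin{proof}
Write $y_j=[r_j-\varphi(p,E,E^T(r_j-p))]+(\varphi-\varphi^k)(p,E,x_j)$. The bracket is smooth in $(r_j,p,E)$ and vanishes for $r_j\in\MM$, so it is $O(\sigma)$ together with its derivatives in $(p,E)$. The second term is $O(\delta^{k-i})$ after $i$ derivatives in $x$ and any fixed number in $(p,E)$. Since $|\nabla x_j|+|\nabla^2x_j|\le C$, we get $|\nabla^iy_j|\le C\sigma\delta^{-i}$. Now \eqref{eq:fj} follows from $\theta(t)=\kappa\omega(h/t)^a\Phi(t/\delta)$, because every row of $f_j$ except row $0$ contains a factor $x_j/\delta$.

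For \eqref{eq:mean}, condition on $\xi_j=\xi$ and use $x=x_j(p)$ as the variable of integration, so that $p_j=\varphi(p,E_p,x-\sigma E_p^T\xi)$. The density of $x$ is bounded and $C$-Lipschitz in $p$. At fixed $x$ the same holds for
\[
y_j/\sigma=\xi+\big[\varphi(p,E_p,x-\sigma E_p^T\xi)-\varphi^k(p,E_p,x)\big]/\sigma .
\]
The remaining factors of $f_{j,s}$ depend only on $x$. Hence $n\EE f_{j,s}$ has Lipschitz constant at most
\[
Cn\int_{s/2\le|x|\le\delta}\omega\Big(\frac h{|x|}\Big)^a\Big(1+\frac{\kappa|x|}\delta\Big)dx\le C. \qedhere
\]
\end{proof}

Let $\Omega$ be the event that the feet are distinct and that, for all $p\in\MM$ and $t\le2\delta$,
\begin{equation}\label{eq:counts}
\begin{aligned}
\#\{j:z_j\in B_t(p)\}&\le C\big((t/h)^d+\log n\big),\\
\#\{j:z_j\in B_t(p)\}&\ge c\,(t/h)^d\qquad\text{if }t\ge h\log n .
\end{aligned}
\end{equation}
Chernoff's inequality on a net of centers and radii gives $\Pr(\Omega)\ge1-1/n$. We call $p$ \emph{tame} if
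\[
\omega\sum_{|x_j|\le h}(h/|x_j|)^a\le1 .
\]

\begin{lemma}\label{lem:fit}
On $\Omega$ the following hold.
\begin{enumerate}
\item At tame points, $|S|+|A^{-1}|\le C$, $(A^{-1})_{00}\ge c$, $|W|\le C\sigma$ and $|\nabla W|\le C\sigma|\nabla S|$.
\item Outside $U=\bigcup_jB_{h/\log^2n}(z_j)$ we have $|u|\le C_0\sigma$, for a constant $C_0\ge2$. Each component of $U$ has diameter at most $h$.
\item $\PP$ is continuous and $\PP(z_i)=r_i$. If $a<d$, $0<|x_i|\le\delta/2$, and $p$ is tame for the sample without $r_i$, then
\begin{equation}\label{eq:climb}
|\nabla u|\le C\sigma\Big(\frac{\theta_i}{(1+\theta_i)^2|x_i|}+\frac1\delta+\sum_{j\ne i}|\nabla f_j|\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A polynomial in $x/\delta$ with unit coefficient vector has modulus at least $c$ on some ball of radius $c\delta$ inside $\{|x|\le\delta/2\}$. Since $x_j=E_p^T(z_j-p)+O(\sigma)$, that ball contains at least $cn\delta^d$ of the $x_j$. Thus $G\ge cI$. The lower bound in \eqref{eq:counts}, integrated against $t^{-d-1}dt$ when $a=d$, also gives $G_{00}\ge c\kappa$. Summing the upper bound over dyadic shells gives
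\begin{equation}\label{eq:far}
\sum_{h<|x_j|\le\delta}\omega\Big(\frac h{|x_j|}\Big)^a\Big(1+\frac{\kappa|x_j|}\delta\Big)\le C .
\end{equation}
All of this remains true if one sample is deleted.

\emph{Item 1.} Tameness, \eqref{eq:fj} and \eqref{eq:far} give $|S|\le C$. If $a<d$, then $A=G\ge cI$. If $a=d$, the symmetry of $G$ shows that the off-diagonal entries in row $0$ of $A$ are $O(1/\kappa)$. So $A$ is a small perturbation of a bounded block triangular matrix whose two diagonal blocks are at least $cI$. In both cases $|A^{-1}|\le C$ and $(A^{-1})_{00}=\kappa(G^{-1})_{00}\ge\kappa/G_{00}\ge c$. The bounds on $W=\sigma A^{-1}Y$ follow.

\emph{Item 2.} Outside $U$ we have $\sum_j\theta_j|x_j|/\delta\le C$. Indeed, \eqref{eq:far} covers the terms with $|x_j|>h$, and the others contribute at most $C(h/\delta)\log^{2a+1}n$. Hence all entries of $G$ other than $G_{00}$ are bounded. The normal equations with nonzero index then give $|W|\le C(\sigma+|u|)$, and the equation with index $0$ gives $|u|\le C\sigma+C(\sigma+|u|)/G_{00}$. This proves the bound when $G_{00}\ge2C$. Otherwise $|\sum_j\theta_j\mu_jy_j^T|\le C\sigma$, and we use $G\ge cI$. A component of $U$ of diameter greater than $h$ would put $c\log^2n$ feet in a ball of radius $h$, contradicting \eqref{eq:counts}.

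\emph{Item 3.} Let $G',W'$ be computed without $r_i$. The Sherman--Morrison formula gives
\[
u^T=e_0^TW'+\frac{\theta_i\,e_0^TG'^{-1}\mu_i}{1+\theta_i\,\mu_i^TG'^{-1}\mu_i}\,\big(y_i^T-\mu_i^TW'\big).
\]
As $p\to z_i$ we have $\theta_i\to\infty$ and $\mu_i\to e_0$, so $u\to y_i(z_i)=r_i-z_i$. Under the additional hypotheses, $cI\le G'\le CI$ and $|W'|\le C\sigma$. Differentiating the formula, with $|\nabla\theta_i|\le C\theta_i/|x_i|$ and $|\nabla\mu_i|+|\nabla y_i|/\sigma\le C/\delta$, yields \eqref{eq:climb}.
\end{proof}

\subsection{A Short Path Between the Spikes}
\begin{lemma}\label{lem:upper}
$\EE\min\{1,(\rho_\Mh(r_1,r_2)-\rho_\MM(p_1,p_2))_+\}\le C(\sigma+\eta)$.
\end{lemma}
\begin{proof}
Put $\bar\eta=\sigma+\eta$. We may discard events of probability $O(\bar\eta)$, and we may assume that $\bar\eta$ is below any given constant. Then $\lambda<1$, so $\omega\le h^{1/2}$. This forces $a\le d-1/2$, and in particular $\kappa=1$. For a small constant $\varepsilon$ set
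\[
\tau=\bar\eta^{1/(2d)},\qquad b=\tau h,\qquad \ell=\varepsilon h\tau^{1-d},\qquad g=\lambda\tau^{-a-1}.
\]
Since $\lambda^2\le\tau^{d+2a+2}$, we have
\[
g^2\le\tau^d,\qquad b/\ell=\tau^d/\varepsilon\le1,\qquad \ell\le\sigma,\qquad \omega\tau^{-a}=gb/\sigma\le h^{1/2}.
\]

Condition on the first two samples and their noise. We discard the event that $\rho:=\rho_\MM(z_1,z_2)$ is less than $\sigma$. After decreasing $\ell$ by a factor of at most $2$, the ratio $m=\rho/\ell$ is an integer. Let $\gamma:[0,\rho]\to\MM$ be a shortest geodesic from $z_1$ to $z_2$, and let $\nu$ be a parallel unit tangent field along $\gamma$ orthogonal to $\dot\gamma$. Put $\Gamma(t,y)=\exp_{\gamma(t)}(y\nu(t))$ on $[0,\rho]\times[0,\sigma]$. This map is bi-Lipschitz with constant $2$: its differential is almost isometric, and distant points stay distant because $\gamma$ is minimizing.

\paragraph{Avoiding the feet:} Let $i_*=\lceil\log^2n\rceil$, and consider the integer sites $(l,i)$ with $0\le l\le m$ and $i\ge0$. A site with $1\le i\le i_*$ is \emph{closed} if some $z_j$, $j\ge3$, lies in the $2b$-neighborhood of
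\[
\Gamma\big(\{|t-l\ell|\le\ell,\ |y-(i+3)b|\le b\}\big).
\]
All other sites are open. Each neighborhood has volume at most $C\ell b^{d-1}\le C\varepsilon/n$ and meets at most $C$ others. Disjoint neighborhoods must be occupied by distinct samples. So, for small $\varepsilon$, any $N$ given sites are all closed with probability at most $(C\varepsilon)^{N/C}\le18^{-N}$.

Following \cite{DDGHS}, consider walks that start at height $0$ and either step up by $(0,1)$ onto a closed site or step down by $(\pm1,-1)$ onto any site. Let $F(l)-1$ be the greatest height that such walks reach in column $l$. Then $(l,F(l))$ is open and $|F(l+1)-F(l)|\le1$. A self-avoiding walk to $(l,i)$ with $N$ down steps visits $i+N$ closed sites, and there are at most $3^{i+2N}$ candidates for it. Therefore
\begin{equation}\label{eq:tail}
\Pr(F(l)=i+1)\le\sum_{N\ge0}3^{i+2N}18^{-i-N}=2\cdot6^{-i}.
\end{equation}
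In particular we may discard the event $\max F>i_*$, and we discard the complement of $\Omega$ as well.

Let $y(t)$ interpolate the values $y(l\ell)=(F(l)+3)b$ linearly, and put $\zeta(t)=\Gamma(t,y(t))$. This path stays at distance at least $2b$ from all feet. Its points are tame, since $C\omega\tau^{-a}\log n\le1$. Along it, Lemma \ref{lem:fit} gives $|u|\le C\sigma$ and $|\nabla u|\le C\sigma|\nabla S_b|$.

\paragraph{The cost of the outskirts:} Fix one possible edge $I$ of such a path, parametrized by $t\in[l\ell,(l+1)\ell]$. Regard $X_j=\sigma\nabla f_{j,b}$ as an element of $L^2(I)$. By \eqref{eq:fj}, $|X_j|\le C\lambda(h/|x_j|)^{a+1}$, and $X_j=0$ unless $b/2\le|x_j|\le\delta$. Hence $\|X_j\|^2\le Cg^2b\le C\bar\eta\ell$ for every $j$. For $j\ge3$ we also have
\[
n\,\EE\|X_j\|^2\le C\ell\lambda^2\int_{\tau/2}^{\delta/h}v^{d-2a-3}\,dv\le C\bar\eta\ell .
\]
Indeed, the middle expression is at most $C\ell g^2\tau^d$ if $2a+2>d$, and at most $C\ell(\sigma/\delta)^2(h/\delta)^d\log n\le C\ell\sigma$ otherwise. By \eqref{eq:mean}, $\|n\EE X_j\|^2\le C\sigma^2\ell$. Independent centered vectors $\bar X_j$ in a Hilbert space satisfy
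$\EE\|\sum\bar X_j\|^4\le\sum\EE\|\bar X_j\|^4+3(\sum\EE\|\bar X_j\|^2)^2$.
It follows that $\mathcal E(I)=\int_I\sigma^2|\nabla S_b|^2dt$ has $\EE\,\mathcal E(I)^2\le C(\bar\eta\ell)^2$.

The edge $I_l$ that $\zeta$ actually uses is random, but each value of $F(l)$ leaves only three possibilities for it. The Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
\EE\,\mathcal E(I_l)\le C\bar\eta\ell\sum_i\Pr(F(l)=i)^{1/2}\le C\bar\eta\ell .
\]
Let $\beta=\PP\circ\zeta$. Since $|\dot\gamma|=1$, we have $|\dot\beta|\le\langle\dot\gamma,\dot\beta\rangle+\frac12|\dot\beta-\dot\gamma|^2$. Integration by parts, with $|\beta-\gamma|\le C\sigma$, gives $\int\langle\dot\gamma,\dot\beta\rangle\,dt=\rho+O(\sigma)$. Also $|\dot\beta-\dot\gamma|\le C(\sigma+b/\ell+|\nabla u|)$. Thus the length of $\beta$ is at most
\begin{equation}\label{eq:middle}
\rho+C\bar\eta+C\sum_l\mathcal E(I_l),
\end{equation}
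and the last sum has mean at most $C\bar\eta$.

\paragraph{Climbing to the two samples:} It remains to join $\beta$ to $r_1$ and $r_2$. By symmetry we treat $r_1$. We use the segment $J=\Gamma(\{0\}\times[0,(i_*+3)b])$, whose length is at most $Ch\log^2n$. Let $b_*=h(\omega\log^4n)^{1/a}$. The probability that a foot other than $z_1$ lies within $2b_*$ of $J$ is at most $C\omega^{(d-1)/a}\log^Cn$. This is $O(\bar\eta)$, for the following reasons.
\begin{itemize}
\item If $a\le d-1$, then $\omega^{(d-1)/a}\le h/\delta\le\sigma h^{1/4}$.
\item If $d-1<a\le d-1/2$, then $\lambda\le\eta^{3/4}$ and $\omega\le\lambda\sigma\le\bar\eta^{7/4}$. Hence $\omega^{(d-1)/a}\le\omega^{2/3}=\omega^{4/7}\omega^{2/21}\le\bar\eta\,h^{1/21}$.
\end{itemize}
Discard this event. Then $J$ is tame for the sample without $r_1$, and we integrate \eqref{eq:climb} along it.

The first term in the parentheses has bounded integral, since $|x_1|\asymp y$ and $\int_0^\infty\frac{v^{-a}}{(1+v^{-a})^2}\frac{dv}v=\frac1a$. So does the second. In the last sum, terms with $|x_j|\le h$ come from at most $C\log^3n$ samples, and each has integral at most $C\omega(h/b_*)^a=C\log^{-4}n$. By \eqref{eq:counts}, the remaining terms add up pointwise to at most $C(\omega/h+1/\delta)\log n$, which has bounded integral over $J$. So $\PP(J)$ has length at most $C\sigma$. Together with \eqref{eq:middle} and $|\rho-\rho_\MM(p_1,p_2)|\le C\sigma$, this proves the lemma.
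\end{proof}

\subsection{Arcs of $\Mh$ Cannot Be Too Straight}\label{sec:straight}
In this subsection we assume $\eta>\sigma$. Then $\lambda\ge\eta>\sigma$, because $4d\ge d+2a+2$. Also $a>d-3/2$, for otherwise $\lambda\le(\sigma/\delta)^{3/2}$ and $\eta\le\lambda^{4/3}\le\sigma$. We choose a large constant $K$, then a small constant $\tau_0$, and finally $\delta_0$. Within this subsection, $c$ and $C$ do not depend on $K$ or $\tau_0$. Put
\begin{gather*}
\tau=\tau_0\,\eta^{1/(2d)},\qquad b=\tau h,\qquad s=\sqrt\tau\,h,\qquad \ell=Kb\tau^{-d},\\
\vartheta=\tau^{-(a+1)/2},\qquad g=\lambda\vartheta^2,\qquad m=6\lceil\log^2n\rceil,\qquad L=m\ell .
\end{gather*}
Then $g^2\ge\tau^d$, $b\ge h^2$ and $4h\le\ell\le L\le\sigma$. Moreover, $\omega\vartheta^2$ is as small as we wish once $\delta_0$ is small. Indeed, if $\lambda\ge1$ it equals $\tau_0^{-a-1}\omega$, and if $\lambda<1$ it equals $gh/\sigma=\tau_0^{-a-1}\eta^{1/4}h/\sigma$.

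Let $a'=\min\{a,d-1\}$ and $\psi_j(w)=h/(h+\rho_\MM(w,z_j))$. Applying \eqref{eq:fj} separately for $s/2\le|x_j|\le h$ and for $|x_j|>h$, we obtain
\begin{equation}\label{eq:psi}
\frac\sigma\lambda|\nabla f_{j,s}(w)|\le C\vartheta\,\psi_j(w)^{a'+1},\qquad
\frac{\sigma b}\lambda\sup_{B_{200b}(w)}|\nabla^2f_{j,s}|\le C\vartheta\,\psi_j(w)^{a'+2}.
\end{equation}
Consequently $\sigma|\nabla S_s|\le C\lambda Z(w)$ on $B_{200b}(w)$, where
\[
Z(w)=\frac\sigma\lambda|\nabla S_s(w)|+\vartheta\sum_j\psi_j(w)^{a'+2}.
\]
The next definition describes the places where a single spike dominates all the others.

\begin{definition}
Let $\dist(v,\MM)\le\delta/2$ and $w=z(v)$. We call $v$ \emph{exposed} if
\begin{itemize}
\item[(i)] some sample has $z_i\in B_b(w)$ and $|r_i-v|\ge c_1\sigma$;
\item[(ii)] no other foot lies in $B_{3s}(w)$;
\item[(iii)] $Z(w)\le\vartheta^{3/2}$.
\end{itemize}
A \emph{lifted arc} is a unit-speed curve $\beta$ within distance $\delta$ of $\MM$ such that $\beta=\PP\circ z\circ\beta$.
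\end{definition}

\begin{lemma}\label{lem:bend}
Assume $\Omega$. Let $v$ be exposed, and let $e$ be a unit vector with $|\Pi_{z(v)}e|\ge2/5$. If a lifted arc satisfies $|\beta(t)-v-te|\le b$ for $|t|\le100b$, then
\[
X:=\int_{-100b}^{100b}|\dot\beta-e|^2dt\ge cK\,b^2/\ell .
\]
\end{lemma}
\begin{proof}
Let $i$ be the sample in (i). By Lemma \ref{lem:feet}, the distance from $z(\beta(t))$ to $z_i$ lies between $|t|/3-3b$ and $1.1|t|+3b$. Put $p=z(\beta(10b))$ and $p'=z(\beta(100b))$. Then
\[
b/4\le|x_i(p)|\le15b,\qquad 29b\le|x_i(p')|\le115b .
\]
By (ii), $S=f_i+S_s$ at both points. By (iii), at most $C\vartheta^{1/2}$ feet lie in $B_{2h}(w)$. The quantity defining tameness is thus at most $C\omega(\tau^{-a}+\vartheta^{1/2}\tau^{-a/2})\le C\omega\vartheta^2$, so both points are tame. Subtracting their normal equations gives
\[
A(p')\big(W(p)-W(p')\big)=\sigma\big(Y(p)-Y(p')\big)-\big(A(p)-A(p')\big)W(p).
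\]
The contribution of $S_s$ to the right side is at most $Cb\lambda\vartheta^{3/2}=Cgb\,\vartheta^{-1/2}$. For the contribution of $f_i$, note that at both points
\[
\theta_iQ\mu_i=\omega(h/|x_i|)^a\big(e_0+O(\kappa b/\delta)\big),\qquad y_i-W(p)^T\mu_i=r_i-v+O(b).
\]
Since $\sigma\omega\tau^{-a}=gb$, the right side equals
\[
\omega\Big[\Big(\frac h{|x_i(p)|}\Big)^a-\Big(\frac h{|x_i(p')|}\Big)^a\Big]e_0(r_i-v)^T+gb\cdot O\Big(\vartheta^{-1/2}+\frac{\kappa b}\delta+\frac b\sigma\Big).
\]
The bracket is at least $c\tau^{-a}$. Let $\mathbf n=(r_i-v)/|r_i-v|$. By Lemma \ref{lem:fit} and $|r_i-v|\ge c_1\sigma$, we obtain $\langle u(p)-u(p'),\mathbf n\rangle\ge cgb$. The same holds at the times $-10b$ and $-100b$.

Write $V(t)=\beta(t)-z(\beta(t))=u(z(\beta(t)))$. We have shown that
\[
|V(10b)+V(-10b)-V(100b)-V(-100b)|\ge cgb .
\]
This combination vanishes on affine functions of $t$. Since $\beta(t)=\beta(0)+te+O(\sqrt{bX})$ and $|\nabla^2z|\le C$, it is at most $C(\sqrt{bX}+b^2)$. The ratio $b/g\le h\tau^{-d/2}$ is small. Hence $X\ge cg^2b\ge c\tau^db=cKb^2/\ell$.
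\end{proof}

A \emph{template} is a family of $m/2$ finite sets $V_l$, called rows, indexed by distinct $l\in\{0,\dots,m-1\}$ and lying within $\delta/2$ of $\MM$. We require that $\ell/(40b)\le\#V_l\le\ell/b$, that distinct points of a row have feet more than $2b$ apart, and that points of rows $l\ne l'$ have feet at least $\ell|l-l'|/4$ apart.

\begin{lemma}\label{lem:template}
Given a constant $C_1$, one can choose $K$ and then $\tau_0$ so that each fixed template contains an exposed point with probability at least $1-e^{-C_1m}$.
\end{lemma}
\begin{proof}
Suppose that no point is exposed. Then each row has one of the following properties:
\begin{itemize}
\item[(A)] none of its points satisfies (i);
\item[(B)] for one of its points, with foot $w$, there are $i\ne j$ with $z_i\in B_b(w)$ and $z_j\in B_{3s}(w)$;
\item[(C)] one of its points violates (iii).
\end{itemize}
Some property is shared by $m'=m/6$ rows. At the price of a factor $3\cdot2^m$ we fix the property and the rows.

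By \eqref{eq:smallball} and the disjointness of the balls $B_b(w)$, case (A) has probability at most $\exp(-cm'(\ell/b)nb^d)=e^{-cKm'}$. In case (B), different rows involve different samples. A union bound over the points and indices gives probability at most $(C(\ell/b)\,nb^d\,ns^d)^{m'}=(CK\tau^{d/2})^{m'}$.

In case (C), fix one violating point in each row, in one of at most $(K\tau^{-d})^{m'}$ ways, and let $w_l$ be their feet. Fix also, for each $l$, a largest coordinate of $\nabla S_s(w_l)$ and its sign, in one of $C^{m'}$ ways. Denote this signed coordinate by $[\,\cdot\,]_l$. Then $\sum_jX_j\ge c\vartheta^{3/2}m'$, where the variables
\[
X_j=\sum_l\Big(\frac\sigma\lambda[\nabla f_{j,s}(w_l)]_l+\vartheta\,\psi_j(w_l)^{a'+2}\Big)
\]
are independent. Since $\rho_\MM(w_l,w_{l'})\ge h|l-l'|$, we have $\sum_l\psi_j(w_l)^{1+\varepsilon}\le C$ for each fixed $\varepsilon>0$. So \eqref{eq:psi} gives $|X_j|\le C\vartheta$. From \eqref{eq:mean}, $\sigma\le\lambda$ and $a'+2>d$ we get $n|\EE X_j|\le C\vartheta m'$. As $2a'+1>2d-2\ge d$, we can fix $\varepsilon$ with $2a'+1-\varepsilon>d$. The Cauchy--Schwarz inequality then gives
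\[
n\,\EE X_j^2\le C\vartheta^2\sum_ln\,\EE\,\psi_j(w_l)^{2a'+1-\varepsilon}\le C\vartheta^2m'.
\]
By Bernstein's inequality, case (C) has probability at most $(CK\tau^{-d}e^{-c\sqrt\vartheta})^{m'}$. A large $K$ handles (A), and a small $\tau_0$ then handles (B) and (C).
\end{proof}

\begin{lemma}\label{lem:straight}
There is a constant $c_2>0$ such that, outside an event of probability $1/n$, the following holds on $\Omega$. For every lifted arc $\beta:[0,L]\to\RR^D$ with $\dist(\beta(0),\MM)\le C_0\sigma$, and every unit vector $e$ with $|\Pi_{z(\beta(0))}e|\ge1/2$,
\[
\int_0^L|\dot\beta-e|^2dt\ge c_2\,\eta L .
\]
\end{lemma}
\begin{proof}
Take $c_2=\tau_0^{2d}/(100K^2)$, so that $c_2\eta L=mb^2/(100\ell)$. Suppose that $\beta$ and $e$ violate the inequality, and let $X_l$ be the integral over $[l\ell,(l+1)\ell]$. On this interval $\beta(t)-te$ oscillates by at most $\sqrt{\ell X_l}$. Let $o_l$ be the point of the lattice $\frac b{5\sqrt D}\mathbb Z^D$ nearest to $\beta(l\ell)-l\ell e$. Let $e'$ be the point nearest to $e$ in a fixed $h$-net of the unit sphere. Then
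\[
\sum_l|o_{l+1}-o_l|\le\Big(m\ell\sum_lX_l\Big)^{1/2}+\frac{mb}5\le mb .
\]
At least $3m/4$ indices have $X_l\le b^2/(25\ell)$. On their intervals,
$|\beta(t)-o_l-te'|\le b/5+b/10+Lh\le b/2$.
By the discrete Hardy--Littlewood maximal inequality, at least $3m/4$ indices satisfy $|o_{l'}-o_l|\le Cb|l'-l|$ for all $l'$. Choose $m/2$ indices with both properties, and put
\[
V_l=\big\{o_l+te':\ t\in10b\,\mathbb Z\cap[(l+\tfrac13)\ell,(l+\tfrac23)\ell]\big\}.
\]
These points lie within $C\sigma$ of $\beta(0)$, where $\nabla z=\Pi_{z(\beta(0))}+O(\delta)$. Hence feet in one row are at least $4b$ apart, and feet in different rows are at least $(0.3\ell-Cb)|l-l'|$ apart. So the $V_l$ form a template.

This template is determined by $o_0$, $e'$, the increments $o_{l+1}-o_l$ and the chosen indices. There are at most $n^C$ choices for $(o_0,e')$ and $2^m$ for the indices. There are at most $C^m$ choices for the increments, since their total length is $O(m)$ lattice steps. Thus the template belongs to a deterministic family of at most $e^{Cm}$ templates. By Lemma \ref{lem:template} with $C_1=C+1$, all of them contain an exposed point, except with probability $e^{-m}\le1/n$.

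If $V_l$ contains an exposed point, Lemma \ref{lem:bend} gives $X_l\ge cKb^2/\ell$. For large $K$ this contradicts $X_l\le b^2/(25\ell)$.
\end{proof}

\subsection{From Short Arcs to Geodesic Distances}
\paragraph{Proof of item 2:} Suppose first that $\eta>\sigma$, and assume $\Omega$ and the conclusion of Lemma \ref{lem:straight}. Let $\zeta$ be a path from $z_i$ to $z_j$ such that $\beta=\PP\circ\zeta$ has finite length $\Lambda$. Call a time \emph{low} if $|u(\zeta(t))|\le C_0\sigma$. The low times form a closed set that contains both endpoints. Starting from the initial time, cut the path at the first low time by which a length of at least $L$ has been traveled, and repeat. This leaves a final piece of length less than $L\le\sigma$.

Consider any other piece. Let $[t_0,t_1]$ be its time interval, $\Lambda'\ge L$ its length, and $\Delta=\beta(t_1)-\beta(t_0)$ its chord. Put $\Pi=\Pi_{\zeta(t_0)}$. The initial part of length $L$ stays within $C\sigma$ of $\MM$. Since $u\perp H$, continuity and Lemma \ref{lem:feet} give $\zeta=z\circ\beta$ there, so this part is a lifted arc once it is parametrized by length. From its end until $t_1$, the path $\zeta$ stays in one component of $U$, by Lemma \ref{lem:fit}. Hence $\rho_\MM(\zeta(t_0),\zeta(t_1))\le2L+h\le3L$, and
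\[
|\Pi\Delta|=\big|\Pi(\zeta(t_1)-\zeta(t_0))+(\Pi-\Pi_{\zeta(t_1)})\,u(\zeta(t_1))\big|\le4L .
\]
The chord lies within $C\sigma$ of $\zeta(t_0)$. Applying the nearest-point projection $\pr$ onto $\MM$ to it, we get
\begin{equation}\label{eq:chord}
\rho_\MM(\pr\,\beta(t_0),\pr\,\beta(t_1))\le\min\big\{(1+C\sigma)|\Delta|,\ |\Pi\Delta|+C\delta|\Delta|\big\}.
\end{equation}
If $|\Pi\Delta|\le\Lambda'/2$, the right side is at most $2\Lambda'/3$. Otherwise $\Lambda'\le8L$, and $e=\Delta/|\Delta|$ has $|\Pi e|\ge1/2$. In the length parameter, Lemma \ref{lem:straight} then gives
\[
\Lambda'-|\Delta|=\frac12\int|\dot\beta-e|^2\ge\frac{c_2\eta L}2\ge c\eta\Lambda'.
\]
In both cases \eqref{eq:chord} is at most $(1+C\sigma)(1-c\eta)\Lambda'$. Summing over the pieces yields
\[
\rho_\MM(p_i,p_j)\le(1+C\sigma)(1-c\eta)\Lambda+C\sigma ,
\]
which implies item 2 because $\MM$ has bounded diameter.

If $\eta\le\sigma$, we cut the path in the same way with $L=\sigma$ and use only the first bound in \eqref{eq:chord}. This gives $\Lambda\ge\rho_\MM(p_i,p_j)-C\sigma$ on $\Omega$, which is item 2 in this case.

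\paragraph{Proof of item 3:} Condition on all $(p_j,\xi_j)$ with $j\ge2$, so that $\hat\rho$ is a function of $r_1$. Let $\iota$ be the injectivity radius of $\MM$. The event $\mathcal A=\{\iota/4\le\rho_\MM(p_1,p_2)\le\iota/2\}$ has probability at least $c$. The joint density of $(p_1,r_1)$ on $\MM\times\RR^D$ is at most $C\sigma^{-D}$, and $r_1$ ranges over a set of volume at most $C\sigma^{D-d}$. For fixed $r_1$, normal coordinates at $p_2$ show that the points $p_1$ satisfying $\mathcal A$, $|p_1-r_1|\le\sigma$ and $|\rho_\MM(p_1,p_2)-\hat\rho|\le\varepsilon\sigma$ have volume at most $C\varepsilon\sigma^d$. Therefore
\[
\Pr\big(|\hat\rho-\rho_\MM(p_1,p_2)|>\varepsilon\sigma\big)\ge c-C\varepsilon ,
\]
and a small constant $\varepsilon$ gives the claim.

\paragraph{Proof of item 1:} Lemma \ref{lem:upper} bounds the positive part of the error, and item 2 bounds the negative part. This gives the upper bound. Item 2 also gives $\Err\ge c\eta-C\sigma$, and item 3 gives $\Err\ge c\sigma$. A convex combination of these two inequalities gives the lower bound. \qed

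\section{The Three Regimes}\label{sec:regimes}
Since $\lambda=\kappa^{-1}(\sigma/\delta)(n\delta^d)^{(a+1-d)/d}$, Theorem \ref{thm:main} has the following consequence. Its three cases parallel the benign, tempered and catastrophic overfitting of \cite{Mal}.

\begin{corollary}
Fix $\delta\le\delta_0$ and $\delta^k\le\sigma\le\delta^2$. For all sufficiently large $n$, with constants independent of $\sigma$ and $\delta$,
\[
\Err\asymp\begin{cases}\sigma,&0<a<d-1,\\ \sigma+(\sigma/\delta)^{4/3},&a=d-1,\\ 1,&d-1<a\le d.\end{cases}
\]
\end{corollary}

The failure in the last case is specific to the metric. By Lemma \ref{lem:fit}, we still have $|\PP(p)-p|\le C\sigma$ outside a set whose volume tends to zero. Table \ref{tab:square} specializes the corollary to the inverse-square weight. In dimension three, cubic polynomials are the first to reach the optimal order for windows satisfying \eqref{eq:scales}.

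\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & degree $1$ & degree $2$ & degree $\ge3$\\
\hline\hline
$d=2$ & $1$ & $1$ & $1$\\ \hline
$d=3$ & $\sigma^{2/3}$ & $\sigma^{8/9}$ & $\sigma$\\ \hline
$d\ge4$ & $\sigma$ & $\sigma$ & $\sigma$\\ \hline
\end{tabular}
\caption{The order of $\Err$ for $a=2$, large $n$, and the widest admissible window $\delta=\sigma^{1/k}$.}
\label{tab:square}
\end{table}

\begin{remark}
The first row does not conflict with the noisy experiments of \cite{SRD}, where the noise does not exceed the sample spacing. Theorem \ref{thm:main} concerns dense clouds. It does not cover $a>d$, unbounded noise, or planes computed from the interpolated samples themselves. The optimality in item 3 refers to distances between the unobserved points $p_1,p_2$, rather than between points of $\MM$ prescribed in advance.
\end{remark}

\appendix
\section{Regularity of the Local Planes}
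We prove Lemma \ref{lem:frames}. Fix $p_0\in\MM$, put $T=T_{p_0}\MM$, move $p_0$ to the origin and dilate by $1/\delta$. In the coordinates $T\times T^\perp$, the manifold near the origin becomes a graph $(X,\delta\phi(X))$. On $|X|\le4$, the function $\phi$ and its derivatives of each fixed order are bounded uniformly in $p_0$ and $\delta$. For $p$ above $|X|\le1$, only boundedly many pilot points can enter the energy. They have the form $(X_i,\delta Y_i)$ with $|Y_i|\le C$, and each point of $\{|X|\le2\}$ is within $1/20$ of some $X_i$.

Replace the factor $\delta$ in front of $\phi$ and the $Y_i$ by a parameter $\varepsilon\in[0,\delta]$. Write $q=p+v$, with $v\perp H$ and $|v|\le1/4$. The energy is now a smooth function of $(H,v,X,\varepsilon)$ on a fixed compact set, with uniformly bounded derivatives.

At $\varepsilon=0$ the energy vanishes at $(H,v)=(T,0)$. For arbitrary $(H,v)$, the pilot points with $|X_i-X|\le1/4$ have weight one, and their residuals are the values of the affine map $w\mapsto(I-\Pi_H)w-v$ at $w=X_i-X$. Let $\alpha$ be the norm of $I-\Pi_H$ on $T$. At some $w\in T$ with $|w|\le1/5$, this map has norm at least $\max\{|v|,\alpha/5\}$. Moving $w$ by $1/20$ changes the norm by at most $\alpha/20$. Hence the energy at $\varepsilon=0$ is at least $c(\alpha^2+|v|^2)$.

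It follows that, for small $\varepsilon$, every global minimizer lies within $O(\sqrt\varepsilon)$ of $(T,0)$. There the energy is uniformly strictly convex in a fixed chart. The minimizer is therefore unique, and by the implicit function theorem it is a smooth function of $(X,\varepsilon)$ with uniformly bounded derivatives. It equals $(T,0)$ for all $X$ when $\varepsilon=0$. So its distance from $(T,0)$ and its first two derivatives in $X$ are $O(\varepsilon)$. Setting $\varepsilon=\delta$ and undoing the dilation gives the three bounds. \qed

\end{document}
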